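# A Triple-Logarithmic Bandwidth Threshold for Gaussian Graph Convolutional Kernel Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional kernel networks replace the exact matching of paths by a Gaussian kernel with inverse bandwidth $\alpha$. The relaxed model distinguishes the same graphs as exact matching, but it may place them very close together. We determine how large $\alpha$ must be to prevent this. Our results concern the exact kernel with Gaussian layers, sum pooling, positive path lengths before the last layer, and one-hot labels from an unrestricted alphabet.

For every fixed architecture with at least three layers, the threshold on graphs with at most $n$ nodes is $(1+o(1))\log\log\log n$. Below it, we construct distinguishable trees whose kernel distance is smaller than any inverse polynomial in $n$. Above it, all distinguishable graphs are at distance at least $1$, as they are under exact matching. For two layers, the required $\alpha$ is bounded in $n$ and is asymptotic to $\log k_1$, where $k_1$ is the first path length and the second is fixed.

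## 1. Introduction

Many graph kernels count the substructures that two graphs have exactly in common. Their feature vectors have integer coordinates, so two graphs with different features are at distance at least $1$. Exact matching is rigid, however, since it gives no credit to substructures that nearly agree.

The graph convolutional kernel network (GCKN) of Chen et al. (2020) addresses this by using a Gaussian kernel in place of the Dirac kernel at each layer. Its authors observe that the Dirac behavior returns when the parameter $\alpha$ is large. In fact, every $\alpha>0$ distinguishes the same graphs as the Dirac model. The price of the relaxation therefore lies in the distances. If two graphs are at distance $\rho$, any predictor that scores them $+1$ and $-1$ has norm at least $2/\rho$ in the reproducing kernel Hilbert space (RKHS).

In this paper, we ask how far the relaxation can go before some of these distances collapse. We study the exact kernel with Gaussian layers, sum pooling and one-hot labels. Requiring the Gram matrices to be diagonally dominant would lead to $\alpha$ of order $\log n$. For every fixed architecture with at least three layers, we show that the true threshold is $\log\log\log n$, with leading constant $1$. In particular, no fixed $\alpha$ preserves the Dirac separation on all graphs. For two layers a fixed $\alpha$ does suffice, and we determine its asymptotic dependence on the first path length.

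The lower bound uses trees in which one layer produces a very dense lattice of features and the next layer cannot resolve that lattice. The matching upper bound is the harder part. It shows that, at fixed depth, no other mechanism causes a collapse substantially earlier.

**Notation.** Graphs are finite and undirected, and each node $u$ has a discrete label $a(u)$ from an unrestricted alphabet. We write $\mathcal P_k(G,u)$ for the set of paths with $k$ edges that start at $u$. Logarithms are natural unless a base is shown. The symbol $\circ$ denotes the entrywise product of matrices, and $\succeq$ the positive semidefinite order.

## 2. Related Work on Graph Separation

**Exact separation.** The Weisfeiler-Lehman (WL) test underlies the subtree kernel (Shervashidze et al., 2011) and bounds the power of message passing (Xu et al., 2019). Michel et al. (2023) and Graziani et al. (2024) study which graphs are distinguished by aggregating over paths. Closest to our model, Kriege (2022) re-encodes walk features with a Gaussian kernel at every iteration and recovers WL labels as $\alpha\to\infty$. These results do not bound distances at finite $\alpha$.

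**Quantitative separation.** Franks et al. (2024) relate the generalization of WL kernels to their margin. Amir et al. (2023) show that smooth sum aggregation can be injective without being lower Lipschitz. Davidson and Dym (2025) construct trees on which the lower Hölder exponent of smooth message passing grows exponentially with depth.

The last two works start from continuous attributes that are arbitrarily close. With one-hot labels and large $\alpha$, there is no small perturbation to amplify, and the network has to create one. To our knowledge, no published lower bound on the required $\alpha$ grows with $n$ in this setting. In the other direction, classical estimates for Gaussian Gram matrices (Narcowich and Ward, 1992) deteriorate with the dimension, which here can be polynomial in $n$.

**Borrowed tools.** Our pigeonhole step follows the idea of Siegel's lemma. The upper bound adapts the halving argument that bounds recursive teaching dimension (see Doliwa et al., 2014), ball growing (Awerbuch, 1985), and Sylvester's rank inequality. Lemma 8 is in the spirit of results on shortest vectors in tensor products of lattices (Kitaoka, 1993).

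## 3. Resolution of Graph Convolutional Kernel Networks

An *architecture* is a tuple $\mathbf k=(k_1,\dots,k_J)$ of path lengths, with $k_j\ge1$ for $j<J$ and $k_J\ge0$. The models GCKN-path, GCKN-subtree and GCKN-3layers of Chen et al. (2020) use $(k_1)$, $(k_1,0)$ and $(k_1,2,0)$.

On any Hilbert space, let $\phi$ be the Gaussian mapping, so that
$$\langle\phi(x),\phi(x')\rangle=e^{-\frac\alpha2\|x-x'\|^2}.$$
We identify $\phi(x_0,\dots,x_k)$ with $\phi(x_0)\otimes\dots\otimes\phi(x_k)$. Let $\varphi_0(u)$ be the one-hot encoding of $a(u)$, and define
$$\varphi_j(u)=\sum_{p\in\mathcal P_{k_j}(G,u)}\phi\big(\varphi_{j-1}(p_0),\dots,\varphi_{j-1}(p_{k_j})\big),\qquad \Phi(G)=\sum_u\varphi_J(u).$$

The *Dirac model* is defined in the same way, with $\phi$ sending distinct points to orthonormal vectors. Gaussian features of distinct points are linearly independent. By induction on $j$, the two models therefore distinguish the same nodes and the same graphs. We call such graphs *distinguishable*.

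**Definition 1 (Resolution).** The resolution $\rho_{\mathbf k}(\alpha,n)$ is the infimum of $\|\Phi(G)-\Phi(G')\|$ over distinguishable graphs $G,G'$ with at most $n$ nodes.

The Dirac model has resolution at least $1$.

### 3.1. Three or More Layers

**Theorem 1.** *Fix an architecture with $J\ge3$, and fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $0<\alpha\le(1-\varepsilon)\log\log\log n$,*
$$\rho_{\mathbf k}(\alpha,n)\le n^{-(\log\log n)^{\varepsilon/2}}.$$
*The bound is witnessed by two labelings of the same tree.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For any architecture and any $n$, put $k=\max_jk_j$ and $\ell=\max\{16,(k+1)\log_2(2n)\}$. If $\alpha\ge1$ and*
$$\alpha-\log\alpha\ \ge\ \log\log\ell+CJ,$$
*then $\rho_{\mathbf k}(\alpha,n)\ge1$.*

For a fixed architecture, $\log\log\ell=\log\log\log n+o(1)$, so the two theorems meet.

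**Corollary 1.** *Fix an architecture with $J\ge3$ and a constant $c>0$, and let $\alpha=c\log\log\log n$. If $c<1$, the resolution is $n^{-\omega(1)}$. If $c>1$, it is at least $1$ for all sufficiently large $n$.*

**Where the three logarithms come from.** The following outline is made precise in Appendix B. Distinct labels have Gaussian features with inner product $e^{-\alpha}$. Over words whose length $m$ is somewhat larger than $e^\alpha$, these overlaps accumulate. The features of the $N$ words, with $N$ exponential in $m$, then generate a very dense lattice. Exponentially many subsets of the words have sums in one ball of radius $o(\sqrt{N/\alpha})$. The last layer maps this ball close to a subspace whose dimension is much smaller than the number of subsets. Two multisets of subsets must then nearly collide. The word length, the number of words and the number of subsets each contribute one exponential.

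**Why nothing smaller works.** Appendix C tracks the distance from one feature to the span of other features. In small sets, some feature stays almost orthogonal to the rest. In a set of any size $s$, most features keep a squared distance of order at least $s^{-\eta}$, for a small $\eta$. This loss is harmless because an integer combination with $s$ nonzero coefficients gains a factor of order $s$ in squared norm.

### 3.2. Two Layers

With two layers, the words have to be written along single paths, so their length is limited by $k_1$.

**Theorem 3.**

*(i) If $J\le2$ and $\alpha\ge\log(k_1+1)+4$, then $\rho_{\mathbf k}(\alpha,n)\ge1$ for every $n$.*

*(ii) Let $J=2$, and fix $k_2$ and $\varepsilon\in(0,1)$. For all sufficiently large $k_1$ and all $0<\alpha\le(1-\varepsilon)\log k_1$, we have $\rho_{\mathbf k}(\alpha,n)\le1/n$ at $n=\lceil e^{e^{k_1}}\rceil$.*

Part (i) shows that Theorem 1 needs three layers. Together, the two parts give the threshold $(1+o(1))\log k_1$ for the GCKN-subtree architecture on graphs of unbounded size.

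### 3.3. Growing Depth and Practical Variants

**Amplification by depth.** If $\omega\sim\mathcal N(0,\alpha\|w\|^2)$, then
$$\|\phi(x-w)-2\phi(x)+\phi(x+w)\|^2=\mathbb E|1-e^{i\omega}|^4\le3\alpha^2\|w\|^4.\tag{1}$$
A layer can therefore square a small distance. This is the mechanism of Davidson and Dym (2025). Our construction supplies the initial small distance from discrete labels, whatever the value of $\alpha$.

**Proposition 1.** *For every $\alpha>0$ there is a number $d$ such that the following holds for all $J\ge4$. For the architecture $(1,\dots,1,0)$ with $J$ layers, there are two distinguishable forests, of maximum degree at most $d$ and with at most $d\,4^J$ nodes, at distance at most $2^{-2^{J-3}}$.*

**The homogeneous kernel.** In their experiments, Chen et al. (2020) use a homogeneous kernel in the upper layers. Our positive results do not extend to it. Consider the architecture $(1,0)$ with second mapping $x\mapsto\|x\|\phi(x/\|x\|)$. Let $S_i$ be a star with a fixed center label, $i$ leaves labeled $A$ and $2p-i$ leaves labeled $B$. Compare $S_{p-1}\sqcup S_{p+1}$ with $S_p\sqcup S_p$.

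The contributions of the leaves cancel. The centers have first-layer features $x-w$, $x$ and $x+w$, where $w\perp x$ and $\|x\|\le2p$. The angle $\vartheta$ between $x$ and $x+w$ is at most $1/p$. By (1), and because $\phi$ is $\sqrt\alpha$-Lipschitz, the distance is at most
$$\|x\|\Big(2(\sec\vartheta-1)+\sqrt3\,\alpha\sin^2\vartheta+2\sqrt\alpha\,(1-\cos\vartheta)\Big)=O\!\left(\frac{1+\alpha}{p}\right).$$
Thus this variant needs $\alpha=\Omega(n)$ for constant resolution.

**Scope.** Our statements are worst-case results for the exact kernel, and they do not address its Nyström approximation. The constant $C$ is large and has not been optimized. We do not determine the threshold when $J$ is of order $\log\log\log n$ or larger.

# Appendix

Appendix A collects facts about Gaussian kernels. Appendix B builds the examples for Theorem 1, Theorem 3(ii) and Proposition 1. Appendix C proves Theorem 2, and Appendix D proves Theorem 3(i).

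## A. Useful Results about Gaussian RKHSs

We use Weyl's perturbation inequality, Cauchy interlacing, and two further standard facts (Horn and Johnson, 2013):

- **Schur.** If $A\succeq B\succeq0$, then $A\circ A\succeq B\circ B$.
- **Eckart–Young.** If $R$ has rank at most $r$, then $\|D-R\|_F^2$ is at least the sum of the squared singular values of $D$ with the $r$ largest omitted.

Let $Y$ be a finite linearly independent set with Gram matrix $K$. Write $\gamma_Y(y)$ for the squared distance from $y$ to the span of $Y\setminus\{y\}$. Then
$$\gamma_Y(y)=\min\{c^\top Kc:\ c_y=1\}=\frac1{(K^{-1})_{yy}}=\frac{\det K}{\det K_{Y\setminus\{y\}}}.\tag{2}$$
A function *isolates* $x^*$ in a finite set $Z$ if it equals $1$ at $x^*$ and $0$ on the rest of $Z$. When $Y$ is the image of $Z$ in an RKHS and $y$ is the image of $x^*$, the least squared norm of such a function is $1/\gamma_Y(y)$.

For a bounded positive semidefinite operator $B$, let $\|\cdot\|_B$ be the RKHS norm of the kernel $\exp(-\frac12\langle x-x',B(x-x')\rangle)$. We abbreviate $\|\cdot\|_{\beta I}$ to $\|\cdot\|_\beta$.

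**Lemma 1.** *Suppose that $f_i(x^*)=1$ for all $i$ and that $\sum_iB_i\preceq\beta I$. Then there is a function $f$ with $f(x^*)=1$ that vanishes wherever some $f_i$ does and satisfies $\|f\|_\beta\le\prod_i\|f_i\|_{B_i}$.*

*Proof.* The product theorem of Aronszajn (1950) gives $\|gh\|_{B+B'}\le\|g\|_B\|h\|_{B'}$. Put $B'=\beta I-\sum_iB_i$. Multiply $\prod_if_i$ by $\exp(-\frac12\langle x-x^*,B'(x-x^*)\rangle)$, whose $B'$-norm is $1$. ∎

**Lemma 2.** *Let $v$ be a unit vector, let $\beta>0$ and $\Delta\ne0$, and let $H\ge1$ be an integer. There is a function $g$ with $g(x^*)=1$ that vanishes whenever $\langle x-x^*,v\rangle\in\{\Delta,2\Delta,\dots,H\Delta\}$ and satisfies*
$$\|g\|_{\beta vv^\top}^2=\prod_{i=1}^H\big(1-e^{-i\beta\Delta^2}\big)^{-1}.$$

*Proof.* With $q=e^{-\beta\Delta^2/2}$, the relevant Gram matrix has entries $q^{(i-j)^2}=q^{i^2}q^{j^2}(q^{-2i})^j$ for $0\le i,j\le H$. By Vandermonde's formula, its determinant is $\prod_{i<j}(1-q^{2(j-i)})$. Divide by the corresponding determinant for $H-1$ and apply (2). ∎

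## B. Proofs of the Lower Bounds

We prove Theorem 1 and Theorem 3(ii) together. In both cases $\alpha\le(1-\varepsilon)\log\log\log n$. Asymptotic notation refers to $n\to\infty$ and is uniform in $\alpha$.

Put $R_j=k_1+\dots+k_j$, with $R_0=0$, and let $R=R_{J-1}$. In both cases $R\le\log n$ for large $n$. On a fixed graph, $\varphi_j(u)$ depends only on the labels within distance $R_j$ of $u$.

### B.1. The trees

Let $b=\lceil3(\log\log n)^{1-\varepsilon}\rceil+1$, and let $m$ be the largest integer with $b^m\le\log_2n$. Set
$$g=\lfloor b^{-m}\log_2n\rfloor,\qquad N=gb^m,\qquad M=\lceil2^{N/2}\rceil,\qquad\nu=e^{-m/(2b)}.$$
Since $m\sim\log\log n/\log b$, for large $n$ we have
$$\tfrac12\log_2n\le N\le\log_2n,\qquad(b-1)e^{-\alpha}\ge3,\qquad m/b\ge(\log\log n)^{2\varepsilon/3}.\tag{3}$$
A *word* is an element of $\{1,\dots,b\}^m\times\{1,\dots,g\}$, so there are $N$ words.

The tree begins at its root with a path of $k_J$ edges. The lower end of this path has $M$ children, called *hubs*. Below each hub there is one *branch* for every word $y$. The branch has $m+2$ marked nodes:

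- If $J=2$, the branch is a path of $k_1$ edges from the hub, and its last $m+2$ nodes are marked in order. This is possible because $m=o(k_1)$.
- If $J\ge3$, the branch is a path of $k_{J-1}$ edges from the hub to a node called the *fork*. From the fork hang $m+2$ paths of $R_{J-2}$ edges each, and their leaves are marked.

For $i\le m+1$, the $i$-th marked node has label $(i,y_i)$. The last marked node is the *switch*. Its label is $(m+2,t_y)$, where $t_y\in\{0,1\}$. All unmarked nodes have label $0$.

Thus each hub has a *setting* $t\in\{0,1\}^N$, and its switches are at distance exactly $R$ from it. The subtree of a hub has at most $1+N(m+2)R=2^{o(N)}$ nodes. The whole tree has at most $2^N\le n$ nodes.

**Lemma 3.** *The feature at layer $J-1$ of a hub with setting $t$ is $x_t=v+\sum_yt_yw_y$, where $v$ and the $w_y$ depend neither on the hub nor on the settings. The Gram matrix $W$ of the $w_y$ is positive definite and satisfies $\operatorname{tr}W^{1/2}\le\sqrt2\,\nu N$.*

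*Proof.* We first show that the hub feature is a constant plus $\sum_y\xi(y,t_y)$, where
$$\langle\xi(z),\xi(z')\rangle=q^{d(z,z')}\quad\text{for some }q\in[e^{-\alpha},1),\tag{4}$$
and $d$ is the Hamming distance.

Suppose that $J=2$. The paths that descend from the hub give these terms, with $q=e^{-\alpha}$. The other paths from the hub meet no switch.

Suppose that $J\ge3$. All leaves have the same depth, and we measure height from the leaves. Automorphisms of the unlabeled tree act transitively on each height. Hence, at heights above $R_{j-1}$, the feature $\varphi_{j-1}$ depends only on the height. A path of $k_j$ edges from height $R_j$ reaches height $R_{j-1}$ only by descending at every step. So for $1\le j\le J-1$ and $u$ of height $R_j$,
$$\varphi_j(u)=v_j+\zeta_j\otimes\sum_{u'}\phi(\varphi_{j-1}(u')).\tag{5}$$
Here $u'$ ranges over the descendants of $u$ of height $R_{j-1}$. The vector $v_j$ and the unit vector $\zeta_j$ depend neither on $u$ nor on the leaf labels.

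For $j\le J-3$, a node of height $R_j$ has one leaf below it. By (5), the vectors $\phi(\varphi_j(u))$ for distinct leaf labels have a common inner product $q_j$, where
$$q_0=e^{-\alpha},\qquad q_j=e^{-\alpha(1-q_{j-1})}\in[e^{-\alpha},1).$$
Different marked positions use disjoint sets of labels, so changes at different positions are orthogonal. Two forks whose labels differ at $d$ positions therefore have layer-$(J-2)$ features at squared distance $2(1-q_{J-3})d$. Applying (5) at the hub gives (4) with $q=e^{-\alpha(1-q_{J-3})}$.

Now set $w_y=\xi(y,1)-\xi(y,0)$. Let $Q_h$ be the $h\times h$ matrix $(1-q)I+q\mathbf1\mathbf1^\top$. Then $W=2(1-q)\,Q_b^{\otimes m}\otimes Q_g$, which is positive definite.

The eigenvalues $\lambda_i$ of $Q_b$ have mean $1$. By (3), the largest is $1+(b-1)q\ge4$. Therefore
$$\frac1b\sum_i\sqrt{\lambda_i}=1-\frac1{2b}\sum_i(\sqrt{\lambda_i}-1)^2\le1-\frac1{2b}.$$
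The corresponding mean for $Q_g$ is at most $1$. These means multiply under tensor products, which gives the trace bound. ∎

### B.2. Many hubs lie near a small subspace

**Lemma 4.** *Some ball of radius $\sqrt{\nu N}$, centered in the affine span of the $x_t$, contains $2^{N-o(N)}$ of these points.*

*Proof.* Choose $t$ uniformly at random. Let $z\in\mathbb R^N$ be the coordinates of $x_t-\mathbb Ex_t$ along its principal axes. The variances of the $z_i$ are the eigenvalues of $W/4$, so $\mathbb E\|z\|_1\le\nu N$. Hence at least half of the settings have $\|z\|_1\le2\nu N$.

For these settings, round each coordinate of $z/\sqrt\nu$ toward zero. The result is an integer vector of $\ell_1$-norm at most $h=\lfloor2\sqrt\nu N\rfloor$. Since $\nu\to0$, there are at most $2^h\binom{N+h}{h}=2^{o(N)}$ such vectors. One of them is shared by $2^{N-o(N)}$ settings, and rounding moves $z$ by at most $\sqrt{\nu N}$. ∎

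Every node other than a hub is within distance $R$ of at most one switch. Its feature at layer $J-1$ is determined by that switch and by its position, up to a permutation of the hubs. Over all settings, these features therefore take values in a set $F$ of size $2^{o(N)}$.

Choose a set $\mathcal T$ of $M$ settings whose points $x_t$ lie in the ball of Lemma 4 and outside $F$.

**Lemma 5.** *There are a constant $\theta\in(0,1)$, depending only on $k_J$, and a subspace $E$ of dimension at most $2^{N/(4(k_J+1))}$ with the following properties. It contains $\phi(F)$, and each $\phi(x_t)$ with $t\in\mathcal T$ is within distance $\tau=\nu^{\theta N/4}$ of it.*

*Proof.* Let $c$ be the center of the ball. We realize the Gaussian mapping as
$$\phi(c+z)=e^{-\alpha\|z\|^2/2}\bigoplus_{i\ge0}\frac{(\sqrt\alpha\,z)^{\otimes i}}{\sqrt{i!}}.$$
Let $L=\lceil\theta N\rceil$. The symmetric tensors of degree less than $L$ over the span of the $w_y$ form a space of dimension $\binom{N+L-1}{N}$. For small enough $\theta$, this is at most $2^{N/(8(k_J+1))}$. Let $E$ be the sum of this space and the span of $\phi(F)$.

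The squared norm of the omitted part of $\phi(x_t)$ is the probability that a Poisson variable of mean at most $\alpha\nu N$ is at least $L$. This probability is at most
$$\frac{(\alpha\nu N)^L}{L!}\le\Big(\frac{e\alpha\nu}{\theta}\Big)^L.$$
By (3), we have $e\alpha/\theta\le\nu^{-1/2}$ for large $n$. The bound is then at most $\tau^2$. ∎

### B.3. Proof of Theorem 1 and Theorem 3(ii)

For every multiset of $M$ elements of $\mathcal T$, build a tree whose hubs have those settings. This gives $\binom{2M-1}{M}\ge2^{M-1}$ trees.

These trees are pairwise distinguishable. By linear independence, $\Phi(G)$ determines the number of paths of length $k_J$ whose first node has feature $x_t$. For $t\in\mathcal T$, only hubs with setting $t$ have that feature. All hubs start the same number of such paths, and the path from the root ensures that this number is positive.

Let $E'=E^{\otimes(k_J+1)}$, which has dimension $D\le2^{N/4}$. Each path feature of the last layer is within $(k_J+1)\tau$ of $E'$. A tree has at most $n^2$ paths. Hence $\|\Phi(G)\|\le n^2$, and $\Phi(G)$ is within $(k_J+1)n^2\tau$ of $E'$.

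Cover the ball of radius $n^2$ in $E'$ by at most $(1+2n^2\sqrt D/\tau)^D$ cubes of diameter $\tau$. The logarithm of this number is $O(2^{N/4}N^2)=o(M)$. So two of the trees project into the same cube, and
$$\|\Phi(G)-\Phi(G')\|\le(2k_J+3)\,n^2\exp\Big(-\frac{\theta Nm}{8b}\Big)\le n^{-(\log\log n)^{\varepsilon/2}}.$$
The last inequality holds for large $n$ by (3). This proves both statements. ∎

### B.4. Proof of Proposition 1

Put $\Lambda=\max\{1,\sqrt3\alpha\}$. Use the construction above for the architecture $(1,1,0)$, with $n$ large in terms of $\alpha$. The same pigeonhole argument applies to the vectors $\sum_{t\in U}\phi(x_t)$. It gives distinct multisets $U,U'$ of $M$ settings with
$$0<\delta_3:=\Big\|\sum_{t\in U}\phi(x_t)-\sum_{t\in U'}\phi(x_t)\Big\|\le\frac1{2\Lambda}.$$
This quantity is determined by $U$, $U'$ and $W$, so it does not depend on the part of the tree above the hubs.

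Let $T_3^-,T_3^0,T_3^+$ each consist of a root with $2M$ hubs as children. Their settings are $U+U$, $U+U'$ and $U'+U'$, respectively. For $j\ge3$, let $T_{j+1}^-,T_{j+1}^0,T_{j+1}^+$ each consist of a root with four subtrees from $\{T_j^-,T_j^0,T_j^+\}$. Their superscripts are, respectively,
$$(0,0,0,0),\qquad(-,+,0,0),\qquad(-,+,-,+).$$
All new nodes have label $0$. Take $G=T_{J-1}^-\sqcup T_{J-1}^+$ and $G'=T_{J-1}^0\sqcup T_{J-1}^0$. The bounds on degree and size hold with $d$ depending only on $\alpha$.

Equation (5) holds in these forests with $R_j=j$. It shows that the layer-$j$ features at the roots of copies of $T_j^-,T_j^0,T_j^+$ form an arithmetic progression. Let $\delta_j$ be its step length. Then $\delta_{j+1}$ is the norm of the second difference of $\phi$ along that progression, and we define $\delta_J$ by the same rule. Linear independence and (1) give $0<\delta_{j+1}\le\Lambda\delta_j^2$. Hence $\Lambda\delta_J\le2^{-2^{J-3}}$.

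At layer $J-1$, a non-root node sees only leaves below the same child of the root. The two forests have the same multiset of subtrees at those children, so all non-root contributions cancel. Therefore $\|\Phi(G)-\Phi(G')\|=\delta_J$. ∎

## C. Proof of Theorem 2

### C.1. An invariant for the features of a layer

Let $c_0=10^{-4}$.

**Definition 2.** A finite linearly independent set $\mathcal Y$ of unit vectors is *$(N,\eta)$-free* if every nonempty subset $Y$, of size $s$, satisfies the following.

- **(F1)** If $s\le N$, some $y\in Y$ has $\gamma_Y(y)\ge1-1/\alpha$.
- **(F2)** More than half of the $y\in Y$ have $\gamma_Y(y)\ge c_0s^{-\eta}$.
- **(F3)** $\|\sum_{y\in Y}c_yy\|^2\ge c_0s^{1-\eta}$ whenever all $c_y$ are nonzero integers.

Orthonormal sets are free for all positive parameters. A union of mutually orthogonal $(N,\eta)$-free sets is $(N,\eta)$-free. Indeed, $\gamma$ is computed within each part, and $\sum_is_i^{1-\eta}\ge(\sum_is_i)^{1-\eta}$.

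**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $\ell\ge16$ and*
$$\alpha\ge C_0,\qquad10e^{-\alpha/4}\le\eta\le\tfrac1{400},\qquad N^\eta\ge2\ell,\qquad20\,\alpha\log_2N\le e^\alpha.\tag{6}$$
*Let $\mathcal Y$ be $(N,\eta)$-free, and let $X$ be a set of at most $2^\ell$ integer combinations of $\mathcal Y$. Then $\phi(X)$ is $(N^{1/5},200\eta)$-free. Moreover, every nonzero integer combination of $\phi(X)$ has norm at least $1$.*

We assume these hypotheses in Sections C.2 to C.4. For $x\in X$, write $x_y$ for its integer coordinate on $y\in\mathcal Y$. A coordinate is *active* on $Z\subseteq X$ if it is not constant on $Z$. By (F3), points that differ in $r$ coordinates satisfy
$$\|x-x'\|^2\ge c_0\sqrt r.\tag{7}$$

Let $Y$ be the active set of $Z$, and let $y\in Y$. The *private direction* of $y$ is the unit vector $v$ along the component of $y$ orthogonal to $Y\setminus\{y\}$. It satisfies
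$$\langle x-x',v\rangle=\sqrt{\gamma_Y(y)}\,(x_y-x'_y)\qquad\text{for }x,x'\in Z.\tag{8}$$

### C.2. Isolating one point

**Lemma 6.** *Let $Z\subseteq X$ be nonempty, with at most $N$ active coordinates. Suppose that $\delta=e^{-\beta(1-1/\alpha)}\le1/4$. Then some point of $Z$ is isolated by a function $f$ with $\|f\|_\beta^2\le(1-2\delta)^{-\log_2|Z|}$.*

*Proof.* Start with $Z_0=Z$. While $|Z_i|\ge2$, apply (F1) to the active set $Y_i$ of $Z_i$. This gives a coordinate $y_i$ with private direction $v_i$. Consider the two subsets of $Z_i$ on which this coordinate is maximal and minimal, and let $Z_{i+1}$ be the smaller one. After at most $\log_2|Z|$ steps, a single point $x^*$ remains.

Since $Y_{i+1}\subseteq Y_i\setminus\{y_i\}$, the vectors $v_i$ are orthonormal. Thus $\sum_i\beta v_iv_i^\top\preceq\beta I$.

By (8), the values of $\langle x-x^*,v_i\rangle$ on $Z_i\setminus Z_{i+1}$ are nonzero integer multiples of $\sqrt{\gamma_{Y_i}(y_i)}$, all of the same sign. Lemma 2 gives a function that vanishes there and equals $1$ at $x^*$. Its squared norm is at most $\prod_{h\ge1}(1-\delta^h)^{-1}\le(1-2\delta)^{-1}$. Lemma 1 combines these functions. ∎

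When many coordinates are active, their private components can be short. The next lemma compensates by choosing a coordinate that removes almost all remaining points.

**Lemma 7.** *Let $Z\subseteq X$ be nonempty, and suppose that any two of its points differ in at most $r=30\ell^3$ coordinates. Then some point of $Z$ is isolated by a function $f$ with $\|f\|_{\alpha/2}^2\le|Z|^{5\eta}$.*

*Proof.* By (6), $N\ge(2\ell)^{400}$, so $2r\le\sqrt N$. Start with $Z_0=Z$, and repeat the following step while $Z_i$ has $m_i>N$ active coordinates.

Fix $z\in Z_i$. There are at most $r|Z_i|$ pairs $(x,y)$ with $x\in Z_i$ and $x_y\ne z_y$. So at least half of the active coordinates occur in at most $2r|Z_i|/m_i$ such pairs. By (F2), one of these coordinates $y$ also has $\gamma\ge c_0m_i^{-\eta}$ within the active set. Let $v_i$ be its private direction, and put
$$Z_{i+1}=\{x\in Z_i:\ x_y\ne z_y\}.$$
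This set is nonempty because $y$ is active, and $|Z_{i+1}|\le|Z_i|/\sqrt{m_i}$.

It follows that there are at most $\ell$ steps and that $\prod_im_i\le|Z|^2$.

Apply Lemma 6 to the final set with $\beta=\alpha/4$. Here $\delta=e^{(1-\alpha)/4}\le0.13\,\eta$. We obtain a point $x^*$, isolated in that set by a function of squared norm at most $e^{4\delta\log_2|Z|}\le|Z|^\eta$.

Now consider step $i$. By (8), $\langle x-x^*,v_i\rangle$ takes a single value $\Delta$ on $Z_i\setminus Z_{i+1}$, and $\Delta^2\ge c_0m_i^{-\eta}$. Apply Lemma 2 with $H=1$ and $\beta=\alpha/(4\ell)$. Since $(1-e^{-a})^{-1}\le1+1/a$, the resulting function has squared norm at most
$$1+\frac{4\ell\,m_i^\eta}{\alpha c_0}\le2\ell\,m_i^\eta\le m_i^{2\eta}.$$
The operators used in these steps sum to at most $(\alpha/4)I$. Lemma 1 now gives a function that isolates $x^*$ in $Z$ and satisfies $\|f\|_{\alpha/2}^2\le|Z|^\eta\prod_im_i^{2\eta}\le|Z|^{5\eta}$. ∎

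### C.3. Properties (F2) and (F3) for the next layer

Fix a nonempty $S\subseteq X$ of size $s$. Let $A$ and $K$ be its Gaussian Gram matrices with parameters $\alpha/2$ and $\alpha$, so that $K=A\circ A$. Put
$$\lambda=\tfrac12e^{-2}s^{-100\eta}.$$
We first show that $A$ has at least $0.9s$ eigenvalues of size at least $\lambda$.

**Clustering.** Join two points of $S$ if they differ in at most $\ell^2$ coordinates. In this graph, pick a point and let $B_h$ be the ball of radius $h$ around it. Take the least $h$ with $|B_{h+1}|\le1.05|B_h|$. Then $1.05^h\le2^\ell$, so $h\le15\ell$.

Keep $B_h$ as a cluster, discard $B_{h+1}\setminus B_h$, and repeat on the graph induced by the remaining points. At least $0.95s$ points are kept. No edge joins two clusters, and points in one cluster differ in at most $30\ell^3$ coordinates.

**Eigenvalues within a cluster.** Lemma 7 applies to every nonempty subset of a cluster $Z$. Removing isolated points one at a time and using (2) gives $\det A_Z\ge s^{-5\eta|Z|}$. Since $\operatorname{tr}A_Z=|Z|$, the eigenvalues $\mu_i$ of $A_Z$ satisfy
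$$\sum_i(\mu_i-1-\log\mu_i)\le5\eta|Z|\log s.$$
Every summand is nonnegative, and a summand with $\mu_i<2\lambda$ exceeds $1+100\eta\log s$. Hence at most $|Z|/20$ eigenvalues are below $2\lambda$.

**Interactions between clusters.** By (7), entries of $A$ between different clusters are at most $e^{-\alpha c_0\ell/4}\le e^{-3\ell}$. Together they form a matrix of operator norm at most $se^{-3\ell}\le\lambda$. Weyl's inequality and interlacing now give at least $0.95^2s\ge0.9s$ eigenvalues of $A$ of size at least $\lambda$.

**From $A$ to $K$.** Let $P$ be the orthogonal projection onto the corresponding eigenspaces. Then $A\succeq\lambda P$, and so $K\succeq\lambda^2P\circ P$. For $c\in\mathbb R^S$ and $D=\operatorname{diag}(c)$,
$$c^\top(P\circ P)c=\|PDP\|_F^2.$$
The matrix $D-PDP=(I-P)D+PD(I-P)$ has rank at most $s/5$. By Eckart–Young, for every $t>0$,
$$c^\top Kc\ \ge\ \lambda^2t\,\big(\#\{x:c_x^2\ge t\}-s/5\big).\tag{9}$$
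If all $c_x$ are nonzero integers, taking $t=1$ gives $c^\top Kc\ge0.8\lambda^2s\ge c_0s^{1-200\eta}$. This is (F3).

For (F2), suppose that at least half of the vectors in $\phi(S)$ have $\gamma\le\lambda^2/40$. Draw $c\sim\mathcal N(0,K^{-1})$ and take $t=10/\lambda^2$. By (2), the corresponding coordinates of $c$ have variance at least $4t$. Each therefore satisfies $c_x^2\ge t$ with probability greater than $0.61$. Taking expectations in (9) gives
$$s=\mathbb E\,c^\top Kc\ge10\,(0.305s-0.2s)>s,$$
a contradiction. Since $\lambda^2/40\ge c_0s^{-200\eta}$, (F2) follows.

### C.4. Property (F1) and the unit lower bound

Put $u=N^{1/5}$, and suppose that $s\le u$. This time, join two points of $S$ if they differ in at most $u^4$ coordinates. Each active coordinate of a connected component changes along some edge of a spanning tree. So each component has at most $su^4\le N$ active coordinates.

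Let $B$ be the block-diagonal part of $K$ given by these components. Apply Lemma 6 with $\beta=\alpha$. Every nonempty subset of a component contains a point whose Gaussian feature satisfies, within that subset,
$$\gamma\ge1-2e^{1-\alpha}\log_2N\ge1-\frac1{3\alpha}.\tag{10}$$
By (2), $\det B\ge2^{-s}$. Since $\operatorname{tr}B=s$, the AM–GM inequality shows that any $s-1$ eigenvalues of $B$ have product at most $e$. Hence $\lambda_{\min}(B)\ge2^{-s}/e$.

By (7), $\|K-B\|\le se^{-\alpha c_0u^2/2}$. Therefore, for $C_0$ large enough,
$$\frac{\|K-B\|}{\lambda_{\min}(B)}\le e^{2u-\alpha c_0u^2/2}\le e^{2-\alpha c_0/2}\le\frac1{3\alpha}.$$
Thus $K\succeq(1-\frac1{3\alpha})B$. By (2) and (10), some vector of $\phi(S)$ has $\gamma\ge(1-\frac1{3\alpha})^2\ge1-1/\alpha$. This is (F1).

Finally, consider an integer combination of $\phi(X)$ with $s\ge1$ nonzero coefficients.

- If $s=1$, its norm is at least $1$.
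- If $2\le s<c_0^{-2}$, then (7) bounds the off-diagonal entries of $K$ by $e^{-\alpha c_0/2}\le c_0^2/2$. Hence $K\succeq I/2$, and the squared norm is at least $s/2\ge1$.
- If $s\ge c_0^{-2}$, then (F3) and $200\eta\le1/2$ give squared norm at least $c_0\sqrt s\ge1$.

This completes the proof of Proposition 2. ∎

### C.5. Induction over the layers

Fix $G$ and $G'$ with at most $n$ nodes. Let $\mathcal Y_0$ be the set of their one-hot label vectors. For $j\ge1$, let $X_j$ be the set of vectors $(\varphi_{j-1}(p_0),\dots,\varphi_{j-1}(p_{k_j}))$ over all paths $p$ of length $k_j$ in the two graphs. Put $\mathcal Y_j=\phi(X_j)$.

Then $|X_j|\le2n^{k+1}\le2^\ell$. Each element of $X_j$ is an integer combination of $k_j+1$ mutually orthogonal copies of $\mathcal Y_{j-1}$. Define
$$\eta_j=\tfrac12\,200^{\,j-J},\qquad N_0=(2\ell)^{1/\eta_0},\qquad N_j=N_{j-1}^{1/5}.$$

We check (6) for $(N_j,\eta_j)$ with $0\le j<J$, taking $C$ large. The hypothesis of Theorem 2 gives $\alpha\ge CJ$, which yields the first two conditions. The third holds because $\eta_j\log N_j=40^j\log(2\ell)$. For the fourth,
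$$20\,\alpha\log_2N_j\le80\cdot200^J\,\alpha\log\ell\le e^\alpha,$$
again by the hypothesis.

The set $\mathcal Y_0$ is orthonormal. Proposition 2 therefore shows inductively that $\mathcal Y_j$ is $(N_j,\eta_j)$-free. It also shows that nonzero integer combinations of $\mathcal Y_J$ have norm at least $1$. If $G$ and $G'$ are distinguishable, then $\Phi(G)-\Phi(G')$ is such a combination. ∎

## D. Proof of Theorem 3(i)

**Lemma 8.** *Let $(\xi_a)$ be unit vectors whose Gram matrix is at least $I/2$. Let $Z$ be a finite nonempty set of $m$-tuples of indices, and let $v_z$ be vectors with $\|v_z\|\ge1$. Then*
$$\Big\|\sum_{z\in Z}\xi_{z_1}\otimes\dots\otimes\xi_{z_m}\otimes v_z\Big\|\ge1.$$

*Proof.* We use induction on $m$, the case $m=0$ being immediate. Group the terms by $z_1$ to write the sum as $\sum_a\xi_a\otimes V_a$. By induction, $\|V_a\|\ge1$ for each group. With one group, the claim follows. With two or more, the squared norm is at least $\frac12\sum_a\|V_a\|^2\ge1$. ∎

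The Gaussian features of the labels have Gram matrix at least $(1-e^{-\alpha})I$. For $J=1$, Lemma 8 therefore applies directly to $\Phi(G)-\Phi(G')$.

Now let $J=2$. The distinct path features of the first layer have Gram matrix at least $\mu I$, where
$$\mu=(1-e^{-\alpha})^{k_1+1}\ge1-e^{-4}.$$
The inputs to the second layer are integer combinations $x_z$ of $k_2+1$ orthogonal copies of these features, indexed by $z\in\mathbb Z^m$ for some $m$. Hence $\|x_z-x_{z'}\|^2-\mu\|z-z'\|^2$ is a positive semidefinite quadratic form in $z-z'$. The Gaussian kernel factors accordingly. Up to an isometry,
$$\phi(x_z)=\xi_{z_1}\otimes\dots\otimes\xi_{z_m}\otimes u_z,\qquad\|u_z\|=1,\qquad\langle\xi_a,\xi_{a'}\rangle=q^{(a-a')^2},$$
where $q=e^{-\alpha\mu/2}<1/5$.

The off-diagonal row sums of the Gram matrix of the $\xi_a$ are at most $2q/(1-q)\le1/2$, so this matrix is at least $I/2$. For distinguishable graphs, $\Phi(G)-\Phi(G')=\sum_{z\in Z}c_z\phi(x_z)$ with $Z$ nonempty and all $c_z$ nonzero integers. Lemma 8, applied with $v_z=c_zu_z$, shows that this vector has norm at least $1$. ∎
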